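# Convergence or Margin Maximization: A Regularized Proximal Newton-Type Method for Logistic Regression with SCAD, MCP and Capped ℓ₁ Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** Logistic regression with the SCAD, MCP or capped $\ell_1$ penalty need not have a critical point. We analyze an inexact regularized proximal Newton-type method for this problem, with arbitrary data and starting point. The Hessian is regularized by $c$ times the $\rho$th power of the residual, where $c>0$ and $0<\rho\le1$. A step size safeguard is used when $\rho=1$ and $c$ is small. We prove that the iterates either converge to a critical point or diverge along a limiting direction. This direction maximizes the Euclidean margin of the samples whose losses tend to zero, among the vectors supported on the selected features and orthogonal to the other samples. In the divergent case the objective values converge sublinearly if $\rho<1$. They converge linearly if $\rho=1$ and all the losses tend to zero. Margin maximization can fail for every $\rho>1$. The results include the unpenalized problem.

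**Key words:** *DC regularizer, proximal Newton-type method, unbounded iterates, implicit bias, maximum margin*

**Mathematics Subject Classification:** *90C26, 90C53, 62J12*

## 1 Introduction

Consider the penalized logistic regression problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g_1(x)-g_2(x),\tag{1.1}$$

where

$$f(x)=\sum_{i=1}^s\ell(a_i^Tx),\quad \ell(z)=\log(1+e^{-z}),\quad g_1(x)=\lambda\|x\|_1,\quad g_2(x)=\sum_{j=1}^n\psi(x_j).$$

Here $a_i$ is the $i$th feature vector multiplied by its label, and $a_i^Tx$ is the margin of sample $i$. The difference of convex (DC) function $g_1-g_2$ is the SCAD [6], MCP [22] or capped $\ell_1$ [23] penalty, or is zero.

These penalties reduce estimation bias by being constant for large coefficients. For the same reason they do not make $F$ coercive, and the classical problem of separation [1] remains. If the data are linearly separable and $\lambda$ is small, then (1.1) has no critical point at all (Proposition 3.3). Separability is typical when there are more features than samples.

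Zhu, Wu and Li [24] proposed an inexact regularized proximal Newton-type method for DC composite problems and tested it on (1.1). It linearizes $g_2$ and adds to the Hessian a multiple $c\|G_k\|^\rho$ of the identity, where $G_k$ is the proximal residual and $\rho\in(0,1]$. They proved that $\liminf\|G_k\|=0$, and they treated accumulation points under the assumption that the iterates are bounded. They left the rate open and suggested that it is linear. Regularization of this kind is also studied in [5, 12, 13, 14, 17, 18], and another DC Newton-type method in [20]. The results on limits and rates in these papers, like the general theory in [2], assume bounded iterates or the existence of a solution. They do not say which classifier is produced when the iterates diverge.

For gradient methods without a penalty, this is the question of implicit bias. Soudry et al. [21] proved that gradient descent converges in direction to the Euclidean maximum-margin separator. Ji and Telgarsky [9] extended this to arbitrary data, and faster first-order schemes appear in [8, 10, 19]. A gradient step is a nonnegative combination of the $a_i$, but a Newton step need not be. Moreover, the pure Newton method is invariant under linear changes of variables, so it cannot maximize the Euclidean margin in general; see [11] for the related natural gradient method. To our knowledge, the limiting direction of regularized Newton methods has not been determined, even for $\lambda=0$.

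This paper determines it. Our contributions are as follows.

(1) For arbitrary data, every $c>0$ and every $\rho\in(0,1]$, Algorithm 1 either converges to a critical point or converges in direction to a restricted maximum-margin classifier (Theorem 2.10). No boundedness, separability or nondegeneracy is assumed. If $\rho<1$ or $c>2\max_i\|a_i\|$, this also holds for the method of [24] with exact Hessians and the subproblem tolerance (2.3).

(2) In the divergent case, linear convergence fails for every $\rho<1$. If all margins tend to infinity, the objective gap has order $k^{-1/(1-\rho)}$ for $\rho<1$ and decreases linearly for $\rho=1$. If, in addition, the unselected coefficients eventually vanish, the linear factor tends to $\exp(-\gamma/(c+\gamma))$, where $\gamma$ is the limiting normalized margin (Theorem 3.1).

(3) The range $\rho\le1$ is sharp. For every $\rho>1$ and $c>0$, the limiting direction can fail to maximize the margin (Example 3.4).

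Thus, at $\rho=1$, an arbitrarily small $c$ gives the safeguarded Newton method the implicit bias of gradient descent. On separable data without a penalty, its asymptotic contraction factor is then arbitrarily close to $e^{-1}$, however small the margin is.

Section 2 presents the algorithm and proves the convergence theorem. Section 3 treats the rates and the sharpness of the results, and Section 4 concludes.

## 2 The Algorithm and Its Convergence

We first define the two kinds of limit that can occur.

**Definition 2.1.** A point $x$ is a *critical point* of (1.1) if $0\in\nabla f(x)+\partial g_1(x)-\partial g_2(x)$. Given a partition $\{1,\dots,s\}=Z\cup I$ and a set $J$ of coordinates, put

$$V(J):=\{v\in\mathbb R^n\mid a_i^Tv=0\ (i\in Z),\ v_j=0\ (j\notin J)\}.$$

For $I\ne\emptyset$, the *maximum-margin direction for $(I,J)$* is the maximizer of $\min_{i\in I}a_i^Tv$ over the unit ball of $V(J)$, provided that the maximum is positive. It is unique, since the ball is strictly convex.

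The following assumption is in force throughout.

**Assumption 2.1.** One of the following holds.

- $\lambda=0$ and $\psi=0$. In this case we put $T=0$.
- $\lambda>0$, and $\psi$ is even, convex and piecewise linear-quadratic with finitely many pieces. Moreover, $\psi(0)=\psi'(0)=0$, and there is $T>0$ such that $\psi'(t)=\lambda$ for $t>T$.

This holds for SCAD and MCP with $T=\theta\lambda$, and for capped $\ell_1$ with $T=\theta$, where $\theta$ is the parameter in [24, Table 1]. The penalty $P(t):=\lambda|t|-\psi(t)$ is concave and nondecreasing on $[0,\infty)$, and equals a constant $P_\infty$ for $|t|\ge T$. We write $R=\max_i\|a_i\|$ and let $L>0$ be a Lipschitz constant of $\nabla f$.

Given $x_k$ and $\xi_k\in\partial g_2(x_k)$, define

$$G_k=x_k-\mathrm{Prox}_{g_1}(x_k-\nabla f(x_k)+\xi_k),\quad \alpha_k=\min\{\bar\alpha,c\|G_k\|^\rho\},\quad H_k=\nabla^2f(x_k)+\alpha_k\mathrm{Id},\tag{2.1}$$

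$$l_k(y)=(\nabla f(x_k)-\xi_k)^T(y-x_k)+g_1(y),\qquad q_k(y)=l_k(y)+\tfrac12(y-x_k)^TH_k(y-x_k).\tag{2.2}$$

---

**Algorithm 1** Inexact regularized proximal Newton-type method for (1.1)

**Initialization:** Choose $x_0$, $\mu\in(0,1/2)$, $\beta\in(0,1)$, $\nu\in[0,1)$, $\bar\alpha,c>0$, $\rho\in(0,1]$ and $\varrho\ge\rho$.

**For** $k=0,1,\dots$

1. Choose $\xi_k\in\partial g_2(x_k)$. If $G_k=0$, stop.
2. Find $\hat x_k$ and $e_k\in\partial q_k(\hat x_k)$ such that
$$\|e_k\|\le\nu\min\{1,\|G_k\|^\varrho\}\|G_k\|\quad\text{and}\quad q_k(\hat x_k)\le q_k(x_k).\tag{2.3}$$
3. Put $d_k=\hat x_k-x_k$. Let $\bar t_k$ be the largest $t\in(0,1]$ such that
$$t\,a_i^Td_k\ge-1/2\quad\text{for all }i.\tag{2.4}$$
4. Let $t_k$ be the largest $t\in\{\bar t_k,\beta\bar t_k,\beta^2\bar t_k,\dots\}$ such that
$$F(x_k+td_k)\le F(x_k)-\mu\alpha_kt\|d_k\|^2.\tag{2.5}$$
5. Set $x_{k+1}=x_k+t_kd_k$.

---

**Remark 2.2.** This is the method of [24] with exact Hessians and three changes. The subproblem error is measured by a subgradient, which implies the residual test of [24] by nonexpansiveness of the proximal mapping. The safeguard (2.4) is added. The nonmonotone acceptance test of [24] is omitted. Remark 2.4 shows that the last two changes are immaterial if $\rho<1$ or $c>2R$.

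If the algorithm stops, it does so at a critical point. We assume from now on that it does not stop. The letter $C$ and the symbol $O(\cdot)$ refer to positive constants that may depend on the run but not on $k$. We often omit the index $k$. By definition, there is $\eta\in\partial g_1(\hat x)$ such that

$$e=\nabla f(x)-\xi+Hd+\eta,\qquad\text{and also}\qquad G-\nabla f(x)+\xi\in\partial g_1(x-G).\tag{2.6}$$

We use two published results.

- *Hoffman's bound* [7]. For each matrix $M$ there is $C$ such that $\mathrm{dist}(y,\{x\mid Mx\le b\})\le C\|(My-b)_+\|$ for all $y$ and all $b$ for which the set is nonempty. Only finitely many matrices occur below, so one constant serves for all of them.
- *The Łojasiewicz inequality* [4, Theorem 3.1]. Let $E$ be subanalytic, with closed domain, and continuous on its domain. If $0\in\partial E(\bar w)$, where $\partial$ is the limiting subdifferential, then there are $\vartheta\in[1/2,1)$ and $C$ such that $|E(w)-E(\bar w)|^\vartheta\le C\,\mathrm{dist}(0,\partial E(w))$ near $\bar w$.

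The first lemma follows the line search analysis of [24].

**Lemma 2.3.** *The sequence $\{d_k\}$ is bounded, $F(x_k)$ converges to a limit $F_*$, $G_k\to0$ and $H_kd_k\to0$. If $\rho<1$, then $d_k\to0$. If $\rho=1$, then $\limsup\|d_k\|\le1/c$.*

*Proof.* Since $\nabla f$, $\nabla^2f$, $\partial g_1$ and $\partial g_2$ are bounded, so are $G_k$ and $H_k$. By (2.6) and the monotonicity of $\partial g_1$,

$$(e-Hd-G)^T(d+G)\ge0.$$

Writing $Hd=H(d+G)-HG$, we get $\alpha\|d+G\|\le C\|G\|$. Hence $\|d\|\le C\|G\|^{1-\rho}$, and $\bar t_k$ is bounded away from zero. Expanding the same inequality gives

$$d^THd+(1-\nu)\|G\|^2\le(\|G\|+\|e\|)\|d\|+\|G\|\|Hd\|.\tag{2.7}$$

Thus $\|G\|\le C\|d\|$ and $d^THd\le C\|G\|$.

The convex function $F_k(y):=f(y)+g_1(y)-g_2(x)-\xi^T(y-x)$ majorizes $F$. By (2.3), $l(x)-l(\hat x)\ge\alpha\|d\|^2/2$. Therefore

$$F_k(x+td)\le F(x)-\tfrac12t\alpha\|d\|^2+\tfrac12Lt^2\|d\|^2\qquad(0\le t\le1).\tag{2.8}$$

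So (2.5) holds for $t\le\min\{1,(1-2\mu)\alpha/L\}$. It follows that $t_k\ge\alpha_k/C$, and each step decreases $F$ by at least $\alpha_k^2\|G_k\|^2/C$. Since $F\ge0$, we conclude that $G_k\to0$. Then $\|Hd\|^2\le\|H\|\,d^THd\to0$. Finally, for $\rho=1$, dividing (2.7) by $\|G\|$ gives $c\|d\|^2\le(1+o(1))\|d\|+o(1)$. □

**Remark 2.4.** Let $\rho<1$ or $c>2R$, and consider the original method of [24] with exact Hessians and the tolerance (2.3). It has no safeguard, and the preceding proof does not need one.

It also accepts $\hat x_k$ without a line search when the proximal residual $\varepsilon_k$ of $F_k$ at $\hat x_k$ is small. The residuals accepted in this way decrease geometrically. The Lipschitz function $F_k$ has a subgradient of norm at most $(1+L)\varepsilon_k$ within distance $\varepsilon_k$ of $\hat x_k$. Hence $F(\hat x_k)\le F_k(x_k+td_k)+C\varepsilon_k$ for all $t\in[0,1]$. By (2.8), the decrease estimate holds up to summable errors, so Lemma 2.3 remains valid.

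That lemma shows that $t=1$ satisfies (2.4) for large $k$, and Lemma 2.6 below shows that it satisfies (2.5). From then on both methods take unit steps. Consequently, all the convergence results below also hold for the original method.

Write $z_{k,i}=a_i^Tx_k$. Put

$$B=T+1+\sup_k(\|d_k\|+\|G_k\|),\qquad J_k=\{j\mid |x_{k,j}|>B\}.$$

By (2.6),

$$\xi_j=\eta_j=\lambda\,\mathrm{sign}\,x_j\quad\text{and}\quad G_j=\nabla_jf(x)\qquad(j\in J_k).\tag{2.9}$$

The next lemma shows that no margin oscillates between bounded and arbitrarily large values.

**Lemma 2.5.** *There is a partition $\{1,\dots,s\}=Z\cup I$ such that $z_{k,i}$ is bounded for $i\in Z$ and tends to $+\infty$ for $i\in I$. There are bounded sequences $\{x_k'\}$ and $\{v_k\}$ such that, for large $k$,*

$$x_k-x_k'\in V(J_k),\quad x'_{k,j}\,\mathrm{sign}\,x_{k,j}\ge B\ \ (j\in J_k),\quad v_k\in V(J_k),\quad a_i^Tv_k\ge1\ \ (i\in I).$$

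*Moreover, $\tau_k:=\sum_{i\in I}e^{-z_{k,i}}$ satisfies $\tau_k\le C\|G_k\|$, and hence $\tau_k\le C\alpha_k$.*

*Proof.* Since $F(x_k)$ is bounded, there is $M_0\ge B$ such that all margins are at least $-M_0$. Fix $k$ and $M\ge M_0$, and put $Z'=\{i\mid z_i\le M\}$. The system

$$a_i^Ty=z_i\ (i\in Z'),\qquad y_j=x_j\ (j\notin J_k),\qquad y_j\,\mathrm{sign}\,x_j\ge B\ (j\in J_k)$$

is solved by $x$. By Hoffman's bound, it has a solution $x'$ with $\|x'\|\le C_0M$, where $C_0$ is independent of $k$ and $M$.

Put $K=RC_0+2$, and suppose that no margin lies in $(M,KM]$. Then $x-x'$ solves

$$a_i^Tv=0\ (i\in Z'),\qquad v_j=0\ (j\notin J_k),\qquad a_i^Tv\ge1\ (i\notin Z').$$

There are finitely many systems of this form, so this one has a solution $v$ with $\|v\|\le C_1$. By (2.9),

$$\sum_{i\notin Z'}|\ell'(z_i)|\le-\nabla f(x)^Tv=-G^Tv\le C_1\|G\|.\tag{2.10}$$

At least one of the intervals $(K^rM_0,K^{r+1}M_0]$, $r=0,\dots,s$, contains no margin. Hence each margin satisfies either $z_{k,i}\le K^sM_0$ or $|\ell'(z_{k,i})|\le C_1\|G_k\|$. Since $G_k\to0$ and the steps are bounded, no margin passes between these alternatives for large $k$. This defines $Z$ and $I$. The remaining claims follow by taking $M=K^sM_0$ for large $k$ and using $e^{-z}\le2|\ell'(z)|$ for $z\ge0$. □

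From now on, all estimates are stated for sufficiently large $k$. We write $f=f_Z+f_I$ according to the partition, and set

$$D_k=F(x_k)-F(x_{k+1}),\qquad\delta_k=\sqrt{D_k},$$

$$\Gamma_1=g_1(x)-g_1(\hat x)+\eta^Td\ge0,\qquad\Gamma_2=g_2(x+\bar td)-g_2(x)-\bar t\,\xi^Td\ge0.$$

**Lemma 2.6.** *We have $t_k=\bar t_k$ and*

$$d^THd+\Gamma_1+\Gamma_2+\|G\|^2+\tau^2/\alpha+\big(q(x)-\min q\big)\le CD.\tag{2.11}$$

*Proof.* Put $W=d^THd+\Gamma_1$. By (2.6), $l(x)-l(\hat x)=W-e^Td$. Strong convexity gives $q(\hat x)\le\min q+\|e\|^2/(2\alpha)$. We also have $|e^Td|\le\|e\|\sqrt{W/\alpha}$ and $\|e\|^2/\alpha=o(\|G\|^2)$. Hence

$$q(x)-\min q\le2W+o(\|G\|^2).$$

On the other hand, $G\in\partial l(x-G)$, so $l(x)-l(x-G)\ge\|G\|^2$. Evaluating $q$ at $x-tG$ for a small fixed $t$ shows that $q(x)-\min q\ge\|G\|^2/C$. Consequently,

$$\|G\|^2\le CW,\qquad q(x)-\min q\le3W,\qquad e^Td=o(W).$$

Let $y=\bar t\,a_i^Td$. We claim that

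$$\ell(z_i+y)-\ell(z_i)-\ell'(z_i)y\le0.6\,\ell''(z_i)y^2.$$

For $|y|\le1/2$ this follows, as in [3], from $|\ell'''|\le\ell''$ and $e^{|y|}-1-|y|\le0.6y^2$. This covers $i\in Z$, because $d^THd\to0$ forces $a_i^Td\to0$ there. By (2.4), the only other case is $i\in I$ and $y>1/2$. Then the claim holds because $z_i>0$ and $\ell''$ decreases on $[0,\infty)$.

It follows that

$$F(x)-F(x+\bar td)\ge\bar t\big(W-e^Td-0.6\,d^T\nabla^2f(x)d\big)+\Gamma_2\ge\bar t\big(0.6\,\alpha\|d\|^2+W/3\big)+\Gamma_2.$$

Thus $\bar t$ is accepted and $W+\Gamma_2\le CD$.

It remains to bound $\tau^2/\alpha$. With $v=v_k$ and $0\le t\|v\|\le1$, we have $l(x+tv)-l(x)\le-t\tau/2$. Also, $v^THv\le C(\tau+\alpha)\le C\alpha$. Taking $t$ to be a small fixed multiple of $\tau/\alpha$ gives $q(x)-\min q\ge\tau^2/(C\alpha)$. □

The iterates may have infinite length. Nevertheless, the vanishing regularization makes $\delta_k$ summable. The proof uses a DC potential of the kind employed in [15].

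**Lemma 2.7.** $\sum_k\delta_k<\infty$.

*Proof.* Let

$$E(y,\xi)=f_Z(y)+g_1(y)-\xi^Ty+g_2^*(\xi),$$

where $g_2^*$ is the convex conjugate. This function is subanalytic and continuous on its closed domain $\mathbb R^n\times[-\lambda,\lambda]^n$. The points $w_k=(x_k'-G_k,\xi_k)$ are bounded.

By Lemma 2.5, replacing $x$ by $x'$ preserves the margins in $Z$. It changes only coordinates on which $g_1$ and $g_2$ are affine with the same slope. Hence

$$\big(\nabla f_Z(x-G)-\nabla f(x)+G,\ G\big)\in\partial E(w),$$

$$E(w)=f_Z(x-G)+g_1(x-G)-g_2(x)+\xi^TG.$$

The first relation gives $\mathrm{dist}(0,\partial E(w))\le C(\|G\|+\tau)\le C\delta$. The second gives

$$F(x)-E(w)=l(x)-l(x-G)+O(\tau+\|G\|^2)=O(\tau+D),$$

since $0\le l(x)-l(x-G)\le q(x)-\min q+C\|G\|^2$.

Thus every cluster point of $\{w_k\}$ is a critical point of $E$ with value $F_*$. A finite covering of the cluster set and the Łojasiewicz inequality give $|E(w_k)-F_*|\le CD_k^{1/(2\vartheta)}$ for some $\vartheta\in[1/2,1)$. By (2.11), $\tau^2\le C\alpha D\le CD^{1+\rho/2}$. Therefore

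$$F(x_k)-F_*\le CD_k^{\,p},\qquad p:=\min\Big\{\frac1{2\vartheta},\ \frac12+\frac\rho4\Big\}>\frac12.$$

With $p'=1-1/(2p)>0$, concavity yields

$$\delta_k\le CD_k(F(x_k)-F_*)^{p'-1}\le C\big[(F(x_k)-F_*)^{p'}-(F(x_{k+1})-F_*)^{p'}\big],$$

and the right side telescopes. □

We now isolate the contribution of the samples in $I$ to the step. Put

$$h=\tau/\alpha\le C,\qquad \pi_i=e^{-z_i}/\tau,\qquad y_i=a_i^Td\quad(i\in I),$$

$$N=\xi-\eta-\nabla f_Z(x)-\nabla^2f_Z(x)d.$$

For $i\in I$, both $-\ell'(z_i)$ and $\ell''(z_i)$ equal $e^{-z_i}(1+O(\tau))$. Since $\varrho\ge\rho$, we have $\|e\|/\alpha\le C\|G\|\le C\delta$. Thus (2.6) and (2.9) give

$$d=h\sum_{i\in I}\pi_i(1-y_i)a_i+N/\alpha+O(\delta),\qquad N\perp V(J_k).\tag{2.12}$$

If $I=\emptyset$, then $h=0$ and the sum is empty. The term $N/\alpha$ need not be small. The next lemma shows that, up to a summable change of $d$, it does not act in the direction of the step.

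**Lemma 2.8.** *The margins in $Z$ converge. There are vectors $d_k'$ such that $\|d-d'\|\le C\delta$ and $N^Td'\le0$. Moreover, $\|d\|\le C(h+\delta)$.*

*Proof.* By (2.11), $|a_i^Td|\le C\delta$ for $i\in Z$. By Lemma 2.7, these margins converge. Hence $\nabla f(x_k)\to\bar g$ for some $\bar g\in\mathrm{span}\{a_i\mid i\in Z\}$. By (2.6), $\xi_k-\eta_k\to\bar g$.

Consider the finitely many numbers $\kappa_2-\kappa_1$, where $\kappa_1=\pm\lambda$ and $\kappa_2$ is the slope of an affine piece of $\psi$. Choose $\varepsilon>0$ so that, for every $j$, any such number within $3\varepsilon$ of $\bar g_j$ equals $\bar g_j$. We claim that, for a sufficiently large constant $K$,

$$|d_j|>K\delta\quad\Longrightarrow\quad(\xi_j-\eta_j-\bar g_j)\,d_j\le0.\tag{2.13}$$

By symmetry, let $d_j>K\delta$. We have

$$\Gamma_2\ge\int_{x_j}^{x_j+td_j}(\psi'(y)-\xi_j)\,dy,\qquad\Gamma_1\ge\int_{x_j}^{x_j+d_j}(\eta_j-\lambda\,\mathrm{sign}\,y)\,dy,$$

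and both integrands are nonnegative and monotone.

Consider the first half of the first interval. If $\psi'$ exceeds $\xi_j+\varepsilon$ there, then $\Gamma_2\ge\varepsilon td_j/2$. If $\psi$ is affine on no subinterval of it, then $\psi$ is strongly convex there with a fixed modulus, and $\Gamma_2\ge t^2d_j^2/C$. Since $d$ is bounded and $t$ is bounded away from zero, both cases contradict (2.11) when $K$ is large. So some affine piece has slope $\kappa_2\in[\xi_j,\xi_j+\varepsilon]$.

Similarly, take a nonzero point $y$ inside the second half of the second interval, and put $\kappa_1=\lambda\,\mathrm{sign}\,y$. Then $\kappa_1\in[\eta_j-\varepsilon,\eta_j]$, since otherwise $\Gamma_1\ge\varepsilon d_j/2$. Thus

$$\xi_j-\eta_j\le\kappa_2-\kappa_1\le\xi_j-\eta_j+2\varepsilon.$$

For large $k$ this forces $\kappa_2-\kappa_1=\bar g_j$, which proves (2.13).

The vector $d$ violates the constraints

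$$a_i^Td'=0\ (i\in Z),\qquad d_j'=0\ \text{ if }|d_j|\le K\delta,\qquad d_j'\,\mathrm{sign}\,d_j\ge0\ \text{ otherwise}$$

by $O(\delta)$. Hoffman's bound gives a solution $d'$ with $\|d-d'\|\le C\delta$. By (2.13), $N^Td'=(\xi-\eta-\bar g)^Td'\le0$. Multiplying (2.12) by $d'$ now gives

$$\|d'\|^2\le h\sum_{i\in I}\pi_i(1-y_i)\,a_i^Td'+C\delta\|d'\|,\tag{2.14}$$

and the last assertion follows. □

For $I\ne\emptyset$, define

$$\varphi=-\log\tau,\quad\bar a=\sum_{i\in I}\pi_ia_i,\quad m=\bar a^Td,\quad\sigma^2=\sum_{i\in I}\pi_i(y_i-m)^2,\quad\omega=h(1-m).$$

The quantity $\varphi$ is a smoothed minimum margin, since $0\le\min_{i\in I}z_i-\varphi\le\log s$. The coefficients $1-y_i$ in (2.12) can be negative when $\rho=1$ and $c$ is small. The following lemma handles this through the variance $\sigma^2$.

**Lemma 2.9.** *Let $I\ne\emptyset$. Then $h/C\le\omega\le Ch$, and there are bounded vectors $b_k$ such that $d=\omega b+O(\delta)$ and $\omega\|b\|^2\ge\omega/C-C\delta$. Moreover,*

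$$d=\omega\bar a+N/\alpha+O(\omega\sigma+\delta),\tag{2.15}$$

$$tm\ \ge\ \varphi_{k+1}-\varphi_k\ \ge\ t(m-0.9\sigma^2)\ \ge\ t\big(\omega\|b\|^2+0.1\sigma^2\big)-C\delta,\tag{2.16}$$

$$x^Td=\omega\varphi+O(\omega+\delta\|x\|).\tag{2.17}$$

*Proof.* Put $r=(\|d\|-C_2\delta)_+$, with $C_2$ sufficiently large. Then $r\le Ch$ by Lemma 2.8, and

$$r^2\le h\big(m(1-m)-\sigma^2+C\delta\big).\tag{2.18}$$

For $r>0$ this follows from (2.14) and $\sum\pi_i(1-y_i)y_i=m(1-m)-\sigma^2$. For $r=0$ it holds because $m$ and $\sigma$ are then $O(\delta)$.

By (2.18), $m\ge-C\delta$. If $m\ge1/2$, then $r\ge1/(3R)$, and (2.18) together with $h\le C$ gives $1-m\ge1/C$. Hence $1/C\le1-m\le1+C\delta$ in all cases, so $\omega$ and $h$ are comparable. Equation (2.15) now follows from (2.12) and $\|\sum\pi_i(y_i-m)a_i\|\le R\sigma$.

Put $b=rd/(\omega\|d\|)$. This vector is bounded, and $d=\omega b+O(\delta)$. Multiplying (2.15) by $v_k$ and using $\sigma\le R\|d\|$ gives $\omega\le C(r+\delta)$. Hence $\omega\|b\|^2=r^2/\omega\ge\omega/C-C\delta$.

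Next,

$$\varphi_{k+1}-\varphi_k=tm-\log\sum_{i\in I}\pi_ie^{t(m-y_i)}.$$

The logarithm is nonnegative by Jensen's inequality. By (2.4) and $m<1$, each exponent is at most $3/2$. Since $e^y\le1+y+0.9y^2$ for $y\le3/2$, the logarithm is at most $0.9t\sigma^2$. Dividing (2.18) by $\omega$ gives $m\ge\omega\|b\|^2+\sigma^2-C\delta$. This proves (2.16).

Finally, multiply (2.12) by $x$. Since $z_i-\varphi=-\log\pi_i$, we have $\sum\pi_i|z_i-\varphi|\le\log s$. So the first term contributes $\omega\varphi+O(\omega)$. Since $x-x'\in V(J_k)$, we have $N^Tx=N^Tx'$. Here $x'$ is bounded, and $\|N\|/\alpha\le C(\omega+\delta)$ by (2.12). This proves (2.17). □

We can now prove the main result. Define the set of *selected features* by

$$S:=\{j\mid|\xi_{k,j}|=\lambda\text{ for all large }k\}.$$

These coefficients eventually remain on the flat part of the penalty. If $\lambda=0$, all features are selected. The use of a normalized smoothed margin as a Lyapunov function is borrowed from the analysis of gradient descent by Lyu and Li [16].

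**Theorem 2.10.** *Let Assumption 2.1 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. Then $\sum_k\|G_k\|<\infty$. Each margin either converges ($i\in Z$) or tends to $+\infty$ ($i\in I$), and exactly one of the following holds.*

*(i) $I=\emptyset$. Then $\{x_k\}$ has finite length and converges to a critical point of (1.1).*

*(ii) $I\ne\emptyset$. Then $\|x_k\|\to\infty$, and $u_k:=x_k/\|x_k\|$ converges to the maximum-margin direction $u_*$ for $(I,S)$. With $\gamma:=\min_{i\in I}a_i^Tu_*>0$,*

$$\|u_k-u_*\|^2+\Big(\gamma-\min_{i\in I}a_i^Tu_k\Big)_+=O\Big(\frac{\log\|x_k\|}{\|x_k\|}\Big).\tag{2.19}$$

*Proof.* The first assertions follow from Lemmas 2.5–2.8. If $I=\emptyset$, then $\|d_k\|\le C\delta_k$ is summable. The limit is critical by (2.6), the boundedness of $\xi_k$ and the closedness of the subdifferentials. Assume from now on that $I\neq\emptyset$.

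*Step 1: the normalized margin converges.* Let $Q_k=\sum_{k_0\le l<k}t_l\omega_l$, with $k_0$ large. Lemmas 2.7–2.9 give

$$Q_k/C-C\le\varphi_k\le R\|x_k\|\le C(Q_k+1).$$

Since $\varphi_k\to\infty$, the quantities $Q_k$, $\varphi_k$ and $\|x_k\|$ tend to infinity and are comparable.

Put $\gamma_k=\varphi_k/\|x_k\|$ and $\varepsilon_k=\omega_k/\|x_k\|+\delta_k$. By (2.17), both $u^Td$ and $\omega u^Tb$ equal $\omega\gamma_k+O(\varepsilon_k)$. Hence

$$\|x_{k+1}\|-\|x_k\|=t\omega\gamma_k+O(\varepsilon_k),\qquad\omega\|b\|^2=\omega\gamma_k^2+\omega\|b-\gamma_ku\|^2+O(\varepsilon_k).\tag{2.20}$$

Combining these relations with (2.16), we obtain

$$\|x_{k+1}\|(\gamma_{k+1}-\gamma_k)\ge t\big(\omega\|b-\gamma_ku\|^2+0.1\sigma^2\big)-C\varepsilon_k.$$

Comparison with $\int Q^{-2}\,dQ$ shows that $\sum_{l\ge k}\varepsilon_l/\|x_{l+1}\|\le C/\|x_k\|$. Therefore the bounded sequence $\gamma_k$ converges to some $\gamma>0$, and

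$$\gamma_k\le\gamma+\frac C{\|x_k\|},\qquad\sum_k\frac{\omega_k}{\|x_k\|}\,\chi_k<\infty,\qquad\chi_k:=\|b_k-\gamma_ku_k\|^2+\sigma_k^2+\frac{\delta_k}{\omega_k}.\tag{2.21}$$

*Step 2: the direction converges.* Call a subsequence *regular* if $\chi_k\to0$ along it. Every cluster point $\bar u$ of $\{u_k\}$ is the limit along a regular subsequence. To see this, note that

$$\|u_{k+1}-u_k\|\le C\varepsilon_k\to0\qquad\text{and}\qquad\sum_k\omega_k/\|x_k\|=\infty.$$

Fix $\zeta>0$. Start at a late index where $u_k$ is close to $\bar u$, and continue until the sum of the terms $\omega_l/\|x_l\|$ first exceeds $\zeta$. On this window $u_l$ moves by at most $C\zeta+o(1)$. By (2.21), the minimum of $\chi_l$ on the window is $o(1)$. Now let $\zeta\to0$ and take a diagonal subsequence.

Along such a subsequence, $d/\omega\to\gamma\bar u$. Suppose that $\bar u\in V(J)$ and that $N_k\perp V(J)$ along it. Then (2.15) gives $\bar a_k^Tv\to\gamma\bar u^Tv$ for all $v\in V(J)$. Since $\bar a_k$ is a convex combination of the $a_i$, $i\in I$, we get

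$$\min_{i\in I}a_i^Tv\le\gamma\,\bar u^Tv\qquad\text{for all }v\in V(J).\tag{2.22}$$

Equality holds at $v=\bar u$, because $\gamma_k\to\gamma$. Thus $\bar u$ is the maximum-margin direction for $(I,J)$, with margin $\gamma$.

This applies to $J=\mathrm{supp}\,\bar u$, since then $J\subseteq J_k$ along the subsequence. So there are only finitely many cluster points. As $u_{k+1}-u_k\to0$, the sequence $u_k$ converges to a limit $u_*$.

It follows that $\mathrm{supp}\,u_*\subseteq S$. For $j\in S\setminus\mathrm{supp}\,u_*$, we have $d_j\to0$ along a regular subsequence. If $\lambda>0$, then $|x_j|$ is bounded away from zero, because $|\xi_j|=\lambda$ and $\psi'(0)=0$. So $\eta_j=\xi_j$, which is also true if $\lambda=0$. Hence $N_k\perp V(S)$ along every regular subsequence, and (2.22) holds with $J=S$.

*Step 3: the estimate (2.19).* If $a_i^Tu_*>\gamma$, then $\pi_i\le e^{-\|x\|/C}$. Also, $N^Tu_*=0$. Hence (2.12) gives

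$$u_*^Td=\omega\gamma+O(\varsigma),\qquad\varsigma_k:=\delta_k+\omega_ke^{-\|x_k\|/C},$$

and $\varsigma_k$ is summable. Summing this relation, and also inserting it into (2.16), we obtain

$$u_*^Tx_k=\gamma Q_k+O(1),\qquad\varphi_{k+1}-\varphi_k\ge t\big(\omega\gamma^2+\omega\|b-\gamma u_*\|^2+0.1\sigma^2\big)-C\varsigma.\tag{2.23}$$

In particular, $\varphi_k\ge\gamma^2Q_k-C$. By (2.20) and (2.21), $\|x_k\|\le\gamma Q_k+C\log Q_k$. Thus both $\|x_k\|-u_*^Tx_k$ and $\gamma\|x_k\|-\varphi_k$ are at most $C\log Q_k$, which proves (2.19). □

**Remark 2.11.** If $\lambda=0$, the limit direction does not depend on the run. Indeed, $\nabla f(x_k)\to0$ then shows that a combination of the $a_i$, $i\in Z$, with positive coefficients vanishes. Hence no vector has all margins nonnegative and a positive margin in $Z$. So $I$ is the maximal separable part of the data, and $u_*$ is the direction found for gradient descent in [9].

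## 3 Convergence Rates and Sharpness

In this section we determine the rate in the divergent case. We then give a condition under which this case always occurs, and show that $\rho\le1$ cannot be relaxed.

### 3.1 Solving problem (1.1) with $\rho\le1$

**Theorem 3.1.** *Suppose that case (ii) of Theorem 2.10 holds, and put $\Delta_k=F(x_k)-F_*$.*

*(a) If $\rho<1$, then $\Delta_k$ and $\|G_k\|$ are at least $k^{-1/(1-\rho)}/C$ for large $k$.*

*(b) Let $Z=\emptyset$. If $\rho<1$, then $\Delta_k\le Ck^{-1/(1-\rho)}$ and $\|x_k\|/\log k\to1/((1-\rho)\gamma)$. If $\rho=1$, then $\Delta_k\to0$ Q-linearly, and the right side of (2.19) is $O(\log k/k)$.*

*(c) Let $Z=\emptyset$, and suppose that $x_{k,j}=0$ for all $j\notin S$ and all large $k$. If $\rho<1$, then*

$$k^{1/(1-\rho)}\Delta_k\to\Big(\frac c{(1-\rho)\gamma^{2-\rho}}\Big)^{1/(1-\rho)}.$$

*If $\rho=1$, then $t_k=1$ for large $k$, and*

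$$d_k\to\frac{u_*}{c+\gamma},\qquad\frac{\Delta_{k+1}}{\Delta_k}\to\exp\Big(-\frac\gamma{c+\gamma}\Big).$$

*Proof.* We first show that $\tau_k\le C\Delta_k$ for every $\rho\in(0,1]$. By (2.16), $\tau_l\le C\tau_k$ for $l\ge k$. Using also Lemma 2.8 and (2.11), we get

$$\tau_l-\tau_{l+1}\le C\tau_l(h_l+\delta_l)\le CD_l+C\tau_k\delta_l.$$

Summation gives $\tau_k\le C\Delta_k+o(\tau_k)$, as required.

(a) Since $\tau\le C\|G\|$, we have $h\le C\tau^{1-\rho}$. By (2.16), the sequence $\tilde\varphi_k=\varphi_k+C\sum_{l\ge k}\delta_l$ satisfies

$$\tilde\varphi_{k+1}-\tilde\varphi_k\le Ce^{-(1-\rho)\tilde\varphi_k}.$$

So $e^{(1-\rho)\tilde\varphi_k}$ increases by at most a constant at each step. Hence $\tau_k\ge k^{-1/(1-\rho)}/C$, which proves (a).

(b) Here $\nabla f(x_k)\to0$ and $\xi_k-\eta_k\to0$. Suppose first that $\lambda>0$. Call $j$ *vanishing* if $|x_j|\le|G_j|$, and let $U$ be the set of the other coordinates.

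For a vanishing $j$, the numbers $x_j$, $\xi_j$ and $\eta_j$ are $o(1)$. Thus $\hat x_j=0$, $G_j=x_j$ and $\lambda|x_j|/2\le\Gamma_1\le CD$.

For $j\in U$, we have $G_j=\nabla_jf(x)+\lambda\,\mathrm{sign}\,x_j-\xi_j$, so $|\xi_j|=\lambda-o(1)$. Hence $|x_j|$ is bounded away from zero, and

$$0\le P_\infty-P(x_j)\le T(\lambda-|\xi_j|)=o(1).$$

It follows that $F_*=|U|P_\infty$ for large $k$, and therefore $\Delta\le\tau+CD$. If $\lambda=0$, the same bound holds, and we let $U$ consist of all coordinates.

Let $G^U$ be the restriction of $G$ to $U$, extended by zero. The function $l$ is affine along $-G^U$ for a fixed distance, and $\|H\|\le C\alpha$. A step equal to a small fixed multiple of $-G^U/\alpha$, together with (2.11), gives $\|G^U\|^2\le C\alpha D$. Thus $\|G\|^2\le C(\alpha D+D^2)$, and so $\|G\|^{2-\rho}\le CD$. Since $\tau\le C\|G\|$, we obtain

$$\Delta_{k+1}\le\Delta_k-\Delta_k^{2-\rho}/C.$$

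This gives both bounds on $\Delta_k$. For $\rho<1$, it follows from the proof of (a) and $\tau_k\le C\Delta_k$ that $\varphi_k=(\log k)/(1-\rho)+O(1)$. For $\rho=1$, $\varphi_k$ is comparable to $k$. The remaining claims follow from $\varphi_k/\|x_k\|\to\gamma$.

(c) Now $x_k\in V(S)$ and $\Delta_k=f(x_k)=(1+o(1))\tau_k$. Moreover, $G$ is the restriction of $\nabla f(x)$ to $S$. Let $\bar a^S$ be the corresponding restriction of $\bar a$. Then $\gamma\le\|\bar a^S\|\le R$ and

$$h=(1+o(1))\,\frac{\tau^{1-\rho}}{c\|\bar a^S\|^\rho}.\tag{3.1}$$

By (2.22) and (2.23), $\varphi_k\le\gamma u_*^Tx_k=\gamma^2Q_k+O(1)$. The inequality in (2.23) then shows that $\varphi_k-\gamma^2Q_k$ converges to a limit $\zeta$, and that

$$\sum_k\omega_k\chi_k'<\infty,\qquad\chi_k':=\|b_k-\gamma u_*\|^2+\sigma_k^2+\delta_k/\omega_k.\tag{3.2}$$

A subsequence on which $\chi_k'\to0$ is regular. Along it, $d/\omega\to\gamma u_*$ and $\bar a^S\to\gamma u_*$.

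Let $\rho=1$. By (3.1), $\omega_k$ is bounded away from zero, so $\chi_k'\to0$. Hence $h\to1/(c\gamma)$ and

$$m=\bar a^Td=h(1-m)\gamma^2+o(1).$$

Thus $m\to\gamma/(c+\gamma)$ and $d\to u_*/(c+\gamma)$. All the numbers $a_i^Td$ are eventually positive, so $t_k=1$. By (2.16), $\varphi_{k+1}-\varphi_k\to\gamma/(c+\gamma)$, which gives the stated factor.

Let $\rho<1$. Then $t_k=1$ and $m\to0$. By (a), (b) and (3.1), $\omega_k$ is comparable to $1/k$. By (3.2) and Kronecker's lemma, the arithmetic means of $\chi_k'$ tend to zero. So the means of $\|\bar a_k^S\|^{-\rho}$ tend to $\gamma^{-\rho}$. The sequence

$$Y_k:=\exp\big((1-\rho)(\gamma^2Q_k+\zeta)\big)=(1+o(1))\,\tau_k^{-(1-\rho)}$$

satisfies

$$Y_{k+1}-Y_k=(1+o(1))\,\frac{(1-\rho)\gamma^2}{c\|\bar a_k^S\|^\rho}.$$

Therefore $Y_k/k\to(1-\rho)\gamma^{2-\rho}/c$, which completes the proof. □

**Remark 3.2.** When $Z=\emptyset$, the extra hypothesis in (c) is automatic for $\lambda=0$. It is also automatic for capped $\ell_1$ if $\xi_{k,j}\in\{0,\pm\lambda\}$. Indeed, a vanishing coordinate is multiplied by $1-t_k$ and remains vanishing, so $U$ is eventually constant and equals $S$. Unit steps occur along any regular subsequence. After one such step, the coordinates outside $S$ are zero and remain so.

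### 3.2 Solving problem (1.1) with separable data

**Proposition 3.3.** *Put $\gamma_1=\max_{\|v\|_1\le1}\min_ia_i^Tv$ and $R_1=\max_i\|a_i\|_1$. If*

$$\lambda(1+e^{TR_1})<\gamma_1,\tag{3.3}$$

*then (1.1) has no critical point, and every run of Algorithm 1 has $Z=\emptyset$.*

For separable data and fixed $\theta$, condition (3.3) holds for all sufficiently small $\lambda$.

*Proof.* It suffices to show that all margins tend to infinity along any sequence $(x_k,\xi_k)$ with $G_k\to0$, since a critical point would give a constant sequence of this kind. We have

$$\gamma_1\sum_i|\ell'(z_i)|\le\|\nabla f(x)\|_\infty,$$

which settles the case $\lambda=0$.

Let $\lambda>0$. The second relation in (2.6) and $\psi'(0)=0$ give $\|\nabla f(x_k)\|_\infty\le\lambda+o(1)$. Since $|\ell'(z)|=1/(1+e^z)$, condition (3.3) yields $z_{k,i}>TR_1$ for large $k$. Hence all margins remain positive when the coordinates with $|x_{k,j}|\le T$ are set to zero. The system

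$$a_i^Tv\ge1\ \text{ for all }i,\qquad v_j=0\ \text{ if }|x_{k,j}|\le T$$

therefore has a solution, which can be chosen bounded in $k$. On its support, $G_j=\nabla_jf(x)$. As in (2.10), $\sum_i|\ell'(z_{k,i})|\le C\|G_k\|\to0$. □

### 3.3 Solving problem (1.1) with $\rho>1$

**Example 3.4.** Let $\rho>1$ and $c>0$, and solve the subproblems exactly. Take $a_1=(1,0)^T$ and $a_2=(2,1)^T$, and let $A$ have rows $a_i^T$. The maximum-margin direction is $(1,0)^T$, with margin $1$.

Start at $x_0=M(1,-1)^T$ with $M$ large, so that both margins equal $M$. While the two coordinates stay beyond $T$ in absolute value and keep their signs, the step satisfies

$$\big(\mathrm{diag}(\ell''(z_i))+\alpha(AA^T)^{-1}\big)Ad=-(\ell'(z_1),\ell'(z_2))^T.$$

As long as $|z_1-z_2|\le1$, both diagonal entries are comparable to $\tau$, whereas $\alpha\le C\tau^\rho$. Hence

$$Ad=(1,1)^T+O(\tau+\tau^{\rho-1}),\qquad d=(1,-1)^T+O(\tau+\tau^{\rho-1}),$$

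with constants independent of $M$.

The unit step satisfies (2.4). It decreases $F$ by at least $\tau/4$, so it also satisfies (2.5), and it multiplies $\tau$ by at most $e^{-1/2}$. The sum of the errors is therefore arbitrarily small when $M$ is large. By induction, these estimates hold for all $k$.

Consequently $S=\{1,2\}$, $Z=\emptyset$ and $x_k/k\to(1,-1)^T$. The limiting direction has margin $1/\sqrt2<1$.

## 4 Conclusion

We described the limiting behavior of an inexact regularized proximal Newton-type method for logistic regression with SCAD, MCP, capped $\ell_1$ or no penalty, without any assumption on the data. For $\rho\le1$, the iterates either converge to a critical point or converge in direction to a restricted maximum-margin classifier. When all margins tend to infinity, $\rho=1$ is the only exponent that guarantees both margin maximization and linear convergence of the objective values.

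The rates are asymptotic. We have not bounded the iteration at which they take effect, and it may be large when $c$ is small. For $\lambda>0$, the sets $I$ and $S$ can depend on the starting point. We have not determined the sharp rate in the convergent case, and the log-sum penalty is not covered. It also remains open whether the safeguard (2.4) can be removed when $\rho=1$ and $c\le2R$.
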